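# The Cost of Unknown Constraint Scales in Nonconvex Functional Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nonconvex constrained optimization from an infeasible start, including that of the single-loop GDPA algorithm of Lu (2022), commonly assume that the squared constraint violation satisfies a Polyak–Łojasiewicz-type regularity condition with a constant $\sigma$. This condition depends on the units of the $m$ constraints. We determine how far the guarantees extend when it holds only after the squared violations are multiplied by unknown weights in $[1-\delta,1+\delta]$, with $\delta\le1/2$.

For smooth constraints on a compact convex set, with Jacobian norm at most one, there is a sharp threshold. If $\delta<\sigma$, an approximate Karush–Kuhn–Tucker (KKT) point can be found in a number of iterations independent of $m$. For any fixed $\delta>\sigma$, every randomized algorithm needs $\exp(\Omega(m))$ queries to reach constant violation, on instances of dimension $O(m)$ whose constants do not depend on $m$. For fixed $m\ge4$, fixed $\delta>0$, fixed accuracy, sufficiently large fixed problem bounds and unrestricted dimension, the optimal query complexity is $\Theta(\sigma^{-(m-1)})$. It is attained by a single-loop method whose penalty weights take a random-walk step whenever a gradient step stalls. Finally, for explicit quadratic constraints on a box, no algorithm runs in time polynomial in the input length and the problem constants unless NP = RP.

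## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X}\ f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex, and $f$ and $g=(g_1,\dots,g_m)$ are smooth and possibly nonconvex. Let $J$ be the Jacobian of $g$, let $g_+$ be the componentwise positive part, and let $\mathcal N_{\mathcal X}$ be the normal cone. Lu (2022) states that the gradient descent and perturbed ascent (GDPA) algorithm finds an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations under the regularity condition

$$\operatorname{dist}\big(J(x)^{\mathsf T}g_+(x),-\mathcal N_{\mathcal X}(x)\big)\ge\sigma\|g_+(x)\|\qquad\text{for all }x\in\mathcal X. \tag{2}$$

Multiplying each $g_i$ by its own positive constant changes neither the feasible set nor the KKT points, but it can destroy (2). One would therefore like to assume only that (2) holds for *some* scaling. Lu (2022, Section 4.2) argues that a dual variable accommodates differences among constraints without further tuning, which suggests that a primal-dual method might find a good scaling by itself. We show that no method can do so cheaply.

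### 1.1 Motivating Examples

**Constraints in different units.** In Neyman–Pearson classification, the loss of each class may be summed or averaged. In a constrained Markov decision process, each budget has its own unit. In network compression, an energy budget is imposed alongside sparsity levels. None of these models prescribes a relative scaling.

**Two quadratic constraints.** For $0<\delta\le1/2$, take $f=0$, $\mathcal X=[0,1]^2$ and

$$g_{1,2}(x)=1-x_2(4x_1-2)\pm\tfrac{\delta}{4}x_1. \tag{3}$$

The rescaled system $(\sqrt{1-\delta}\,g_1,\sqrt{1+\delta}\,g_2)$ satisfies (2) for some $\sigma>0$. On the original system, GDPA started from zero stays at the infeasible origin, for all step-sizes and perturbation parameters (Appendix D.1).

**Table 1.** Complexity of finding an $\epsilon$-KKT point. The first three rows show only the dependence on $\epsilon$. The last two fix $m$, $\delta>0$ and the bounds in Assumptions 1–2.

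| Method | Regularity assumed | Implementation | Complexity |
|---|---|---|---|
| IPPP (Q. Lin et al., 2022) | global, given scaling | triple-loop | $\tilde O(\epsilon^{-3})$ |
| GDPA (Lu, 2022) | global, given scaling | single-loop | $O(\epsilon^{-3})$ |
| SEPi-Prox (Zuo et al., 2026b) | local, nearly feasible start | double-loop | $O(\epsilon^{-2})$ oracle calls |
| **GDRW** (Theorem 3) | global, unknown scaling | single-loop | $O(\sigma^{-(m-1)}+\sigma^{-3}\epsilon^{-2}+\sigma^{-2}\epsilon^{-3})$ |
| **Lower bound** (Theorem 2) | global, unknown scaling | any | $\Omega(\sigma^{-(m-1)})$ for $\epsilon\le1/2$ |

### 1.2 Related Work

**Regularity Conditions.** Versions of (2) underlie the analyses of Sahin et al. (2019), Li et al. (2021) and Q. Lin et al. (2022). Goyens and Grapiglia (2026), Zhu and Li (2026) and Zuo et al. (2026b) work with conditions imposed only near the feasible set, and Zuo et al. (2026a) compare global and local conditions. Local conditions leave open how to reach the region where they hold, which is our main subject. We know of no earlier complexity result for a condition that holds under an unknown scaling.

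**Lower Bounds.** Carmon et al. (2020), Liu et al. (2025) and Pan et al. (2026) bound the cost of reaching stationarity in unconstrained, affinely constrained and minimax problems. Their bounds are polynomial in the accuracy and condition parameters. Hiding a small region among many is classical in global optimization (Nemirovski and Yudin, 1983), and hiding a direction by a random rotation is used by Carmon et al. (2020). We use both devices. The difficulty here is to keep a regularity inequality valid at every point.

**Reweighting Methods.** The breakout method changes constraint weights when local search stalls (Morris, 1993). Independent random loss weights have been used in multi-task learning (B. Lin et al., 2022). Our weights change by small increments that nearly form a martingale, and this property produces the optimal exponent.

### 1.3 Main Contributions of This Work

All results concern (1) under Assumptions 1–3 below. There, $\delta\le1/2$ is the relative uncertainty in the weights and $U$ bounds the Jacobian norm.

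- **Sharp Threshold.** Condition (2) survives reweighting when $\delta U/\sigma<1$. For fixed parameters with $\delta U/\sigma>1$, the worst-case query complexity is exponential in $m$, provided the smoothness and violation bounds are large enough constants.
- **Optimal Single-Loop Algorithm.** For fixed $m\ge4$ and fixed remaining parameters, we prove matching bounds $\Theta(\sigma^{-(m-1)})$ in unrestricted dimension. The unknown scaling adds a term that does not depend on $\epsilon$.
- **Explicit Hard Instances.** Assuming NP ≠ RP, the problem is also intractable for quadratic constraints whose coefficients are given.

## 2 Gradient Descent and Random Reweighting Algorithm

The algorithm, called GDRW, uses the constants of Section 3.1. Set

$$n=m-1,\qquad \ell=3(U^2+LG),\qquad \gamma=\frac{\sigma^2}{48\ell},\qquad k=\max\Big\{3,\Big\lceil\frac{108\,\delta U}{\sigma}\Big\rceil\Big\},\qquad H=\frac3\sigma,$$

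$$\beta=\max\Big\{\frac{L_f}{\ell},\ 5LH^3M,\ \frac{5HM}{\epsilon},\ \frac{25H^2M^2}{\epsilon}\Big\},\qquad \zeta=\frac{5HM}{\beta}.$$

Candidate weights are indexed by $j$ in the torus $\mathbb Z_k^n$:

$$w_i(j)=\frac{1+\delta^2+2\delta\cos(2\pi j_i/k)}{1-\delta^2}\quad(i\le n),\qquad w_m(j)=1. \tag{4}$$

They lie in $[1/3,3]$. Define $\Phi_j(x)=\frac12\sum_iw_i(j)[g_i(x)]_+^2$, and let $\mathcal P_{\mathcal X}$ be the projection onto $\mathcal X$.

Start from any $x_0\in\mathcal X$ and any $j_0$. **Phase I** runs until $\|g_+(x_r)\|\le\zeta$:

$$x_{r+1}=\mathcal P_{\mathcal X}\big(x_r-\tfrac1\ell\nabla\Phi_{j_r}(x_r)\big),$$

$$j_{r+1}=\begin{cases}j_r,&\text{if }(1+\gamma)\Phi_{j_r}(x_{r+1})\le\Phi_{j_r}(x_r),\\ \text{a uniformly random neighbor of }j_r,&\text{otherwise.}\end{cases}$$

We call an iteration of the second kind a *stall*. **Phase II** continues from the last point:

$$x_{r+1}=\mathcal P_{\mathcal X}\Big(x_r-\tfrac1{2\beta\ell}\big(\nabla f(x_r)+\beta J(x_r)^{\mathsf T}g_+(x_r)\big)\Big). \tag{5}$$

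It stops when $4\beta\ell\|x_{r+1}-x_r\|\le\epsilon$, and returns $x_{r+1}$ with the multiplier $\beta g_+(x_{r+1})$.

*Remark 1.* Each iteration queries one new point and uses one product with $J^{\mathsf T}$ and one projection. Update (5) is a quadratic penalty step, which is GDPA with perturbation parameter $\tau=1$.

## 3 Theoretical Guarantees

### 3.1 Assumptions

**Assumption 1** (Objective). On $\mathcal X$, the gradient $\nabla f$ is $L_f$-Lipschitz, $\|\nabla f\|\le M$ with $M>0$, and $\max f-\min f\le\Delta$.

**Assumption 2** (Constraints). The set $\mathcal X$ is compact and convex. On it, $J$ is $L$-Lipschitz, $\|J\|\le U$ and $\|g_+\|\le G$.

**Assumption 3** (Regularity with unknown weights). We have $0<\sigma\le U$ and $0\le\delta\le1/2$. There is $w\in[1-\delta,1+\delta]^m$ such that, with $W=\operatorname{diag}(w)$,

$$\operatorname{dist}\big(J(x)^{\mathsf T}Wg_+(x),-\mathcal N_{\mathcal X}(x)\big)\ge\sigma\|Wg_+(x)\|\qquad\text{for all }x\in\mathcal X. \tag{6}$$

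For $\delta=0$ this is (2). In general, (6) is condition (2) for the rescaled system $W^{1/2}g$, up to a factor between $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$ in $\sigma$.

**Definition 1.** A point $x\in\mathcal X$ is *$\epsilon$-feasible* if $\|g_+(x)\|\le\epsilon$. It is an *$\epsilon$-KKT point* if, in addition, some $\lambda\ge0$ satisfies

$$\operatorname{dist}\big(\nabla f(x)+J(x)^{\mathsf T}\lambda,-\mathcal N_{\mathcal X}(x)\big)\le\epsilon,\qquad \sum_i|\lambda_ig_i(x)|\le\epsilon.$$

An algorithm knows $\mathcal X$ and all the constants above, but not $w$. A query at any $x\in\mathbb R^d$ returns $f$, $\nabla f$, $g$ and $J$ there. Algorithms may be adaptive and randomized. An algorithm *finds* a point with $T$ queries if, on every instance of the class, it makes at most $T$ queries and returns such a point with probability at least $1/2$.

### 3.2 Main Results

**Lower Bounds.** We state these for $U=1$. Rescaling $x$ gives any other $U$ and preserves $\delta U/\sigma$.

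**Theorem 1** (Threshold).

(a) *Under Assumptions 2–3, if $\delta U<\sigma$, then (2) holds with constant $\sigma-\delta U$.*

(b) *Fix $0<\sigma<\delta\le1/2$. There are $c,C>0$, depending only on $\sigma$ and $\delta$, with the following property for every $m\ge2$. Finding a $\frac12$-feasible point under Assumptions 2–3, with $U=1$ and $L=G=C$, requires at least $c\exp(cm)-1$ queries. This holds with $\mathcal X$ a ball of radius at most $C$ in dimension at most $Cm$.*

**Theorem 2** (Dependence on $\sigma$). *There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $0<\sigma\le\delta\le1/2$. Finding a $\frac12$-feasible point under Assumptions 2–3, with $U=1$ and $L=G=C_0$, requires at least*

$$\frac14\Big(\frac{\delta}{326\,\sigma}\Big)^{m-1}-1$$

*queries. This holds with $\mathcal X$ a ball of radius $63$ in dimension $O(m\sigma^{-2}\log(1/\sigma))$.*

Taking $f=0$, both lower bounds apply to $\epsilon$-KKT points for every $\epsilon\le1/2$. They remain valid if a query returns derivatives of all orders wherever these exist.

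**Convergence Rate.** Let $t_{\rm hit}$ be the largest expected hitting time of simple random walk on $\mathbb Z_k^n$.

**Theorem 3.** *Let $m\ge2$ and $\epsilon>0$. Under Assumptions 1–3, GDRW returns an $\epsilon$-KKT point almost surely. The expected number of Phase I iterations is at most*

$$\frac{192\,\ell}{\sigma^2}\log\Big(1+\frac{9G^2}{\zeta^2}\Big)+\Big(1+\frac{3\ell}{\delta U^2}\Big)t_{\rm hit}, \tag{7}$$

*where the second term is omitted if $\delta=0$, and*

$$t_{\rm hit}\le\begin{cases}k^2,&m=2,\\ 6k^2(1+\log k),&m=3,\\ 3n^2(k+1)^{m-1},&m\ge4.\end{cases}$$

*Bound (7) holds for any choice of $\zeta>0$. Phase II takes at most $1+16\beta\ell(\Delta+\epsilon)/\epsilon^2$ iterations.*

In case (a) of Theorem 1, run GDRW with $(\sigma-\delta U,0)$ in place of $(\sigma,\delta)$. Its iteration bound is then polynomial in $1/(\sigma-\delta U)$ and $1/\epsilon$, and independent of $m$ and $d$.

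**Corollary 1.** *Fix $m\ge4$, $\delta,\epsilon\in(0,1/2]$, $U=1$, $L,G\ge C_0$ and $L_f,M,\Delta>0$. Over all dimensions and sets $\mathcal X$, the optimal number of queries for finding an $\epsilon$-KKT point under Assumptions 1–3 is $\Theta(\sigma^{-(m-1)})$ as $\sigma\to0$.*

**Explicit Constraints.** The next result uses no oracle.

**Theorem 4.** *Fix a rational $\delta\in(0,1/2]$. Consider systems of rational quadratic inequalities on a box that satisfy Assumptions 2–3 with given constants. Unless NP = RP, no randomized algorithm returns a $\frac12$-feasible point of every such system, with probability at least $1/2$, in time polynomial in the input length, $U$, $L$, $G$ and $1/\sigma$.*

All proofs are in the appendices.

### 3.3 Complexity Analysis

**A Hidden Exit.** Let $\mathbf e=\mathbf 1/\sqrt m$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$. For $a\in\mathbb R^m$ with $a_+\ne0$, define

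$$S_w(a)=\frac{\|\Pi Wa_+\|}{\|Wa_+\|}=\min_{c\ge0}\|cWa_+-\mathbf e\|.$$

The linear system $p+\mathbf e\le0$, with $p\in\mathbf e^\perp$, is infeasible. Yet it violates (6) only where $S_w(p+\mathbf e)<\sigma$. We place an exit in this region, leading to feasibility along a hidden direction $u$.

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds. Let $\delta\le1/2$, $w\in[1-\delta,1+\delta]^m$, $\eta\in(0,1/9]$ and $s\in(0,1/2]$, and let $u\in\mathbb R^D$ be a unit vector. Put $R=7/\eta$ and $b=\eta^2s/C_1$. There is a map $g^{w,u}:\mathbf e^\perp\times\mathbb R^D\to\mathbb R^m$ with two properties.*

1. *On the ball of radius $R$, it satisfies Assumptions 2–3 with weights $w$, $\sigma=(1-3\eta)s$, $U=1$ and $L,G=O(\eta^{-2})$.*
2. *It equals $g^0(p,y)=(p+\mathbf e)/(1+\eta)$ in a neighborhood of $(p,y)$ if $\|(p,y)\|>2R$, or if both $|\langle u,y\rangle|<b$ and $S_w(p+\mathbf e)>(1+3\eta)s$.*

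A fixed query rarely meets the exit when the weights are random.

**Lemma 2.** *Let $0<\delta\le1/2$ and $a_+\neq0$, and let the $w_i$ be independent.*

(a) *If each $w_i$ is uniform on $[1-\delta,1+\delta]$ and $0<s\le1/2$, then $\Pr(S_w(a)\le s)\le(163s/\delta)^{m-1}$.*

(b) *If $w_i=1\pm\delta$ with probability $(1\mp\delta)/2$, and $\Gamma=\delta^2-s^2>0$, then $\Pr(S_w(a)\le s)\le(25/\Gamma)\exp(-\Gamma^2m/32)$.*

**Nearly Free Reweighting.** A change of weights can increase $\log\Phi$ by order $\sigma$, while a non-stalling step is only guaranteed to decrease it by order $\sigma^2$. A random change has expected cost of order $\sigma^2$, so a constant number of gradient steps pays for it.

**Lemma 3.** *Under Assumptions 2–3, there is an index $j^*$ at which Phase I never stalls. If $j'$ is a uniformly random neighbor of any $j$, then $\mathbb E\,\Phi_{j'}(x)\le(1+160\delta/k^2)\Phi_j(x)$ for every $x$.*

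Near the feasible set the weights are no longer needed.

**Lemma 4.** *Under Assumptions 1–3, every $x\in\mathcal X$ is within distance $H\|g_+(x)\|$ of a feasible point of $\mathcal X$. Moreover, update (5) preserves the inequality $\|g_+(x_r)\|\le\zeta$.*

## 4 Discussion

### 4.1 Regularity Condition

The lower bounds require nonconvexity. Suppose every $g_i$ is convex, and let $\bar x$ be the feasible point from Lemma 4. Then $\langle J^{\mathsf T}g_++\nu,\,x-\bar x\rangle\ge\|g_+\|^2$ for every $\nu\in\mathcal N_{\mathcal X}(x)$. Hence (2) holds with constant $\sigma/3$. In particular, the unknown weights cause no such difficulty for linear constraints.

The lower bounds do not come from degeneracy at solutions. At every feasible point of the instances in Lemma 1, all $m$ singular values of $J$ lie in $[4/5,1]$ (Remark 2).

### 4.2 Comparison with Existing Works

**Known Weights.** If $w$ is supplied, Phase I with $\delta=0$, applied to $W^{1/2}g$, reaches constant violation in $O(\sigma^{-2})$ iterations for every $m$. The growth with $m$ in Theorem 2 is therefore due entirely to not knowing $w$.

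**Grid Search.** Running gradient descent afresh for each candidate weight gives the bound $O(\sigma^{-(m+1)})$ for constant violation. For $m\ge4$, GDRW removes the factor $\sigma^{-2}$.

**Primal-Dual Methods.** Theorems 1(b) and 2 allow arbitrary computation between queries. They cover GDPA under any parameter schedule, as well as augmented Lagrangian methods with a separate adaptive penalty for each constraint.

## 5 Concluding Remark

Guarantees based on (2) tolerate a relative error below $\sigma/U$ in the penalty weights. Beyond that threshold, the worst-case cost is exponential in the number of constraints.

We do not settle the boundary case $\delta U=\sigma$. For $m=3$, our bounds for constant violation differ by a factor $\log(1/\sigma)$. We claim no tight KKT bound for $m\le3$, and we have not optimized the dependence of Phase II on $\epsilon$.

## A Preliminaries

### A.1 Notation

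Write $\mathrm d_x(v)=\operatorname{dist}(v,-\mathcal N_{\mathcal X}(x))$. This function of $v$ is 1-Lipschitz and positively homogeneous. For a box we have the following *box rule*: if $v_i>\mathrm d_x(v)$, then $x_i$ is at its lower bound, and if $v_i<-\mathrm d_x(v)$, then $x_i$ is at its upper bound. In the appendices, $C$ denotes absolute constants.

### A.2 Inequalities

1. **Projected gradient step.** If $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal X$ and $x^+=\mathcal P_{\mathcal X}(x-\nabla F(x)/\Lambda)$, then
$$F(x)-F(x^+)\ge\tfrac\Lambda2\|x^+-x\|^2,\qquad \mathrm d_{x^+}(\nabla F(x^+))\le2\Lambda\|x^+-x\|. \tag{8}$$
Both follow from $\nabla F(x)+\Lambda(x^+-x)\in-\mathcal N_{\mathcal X}(x^+)$. Under Assumption 2, the gradients of every $\Phi_j$ and of $\frac12\|g_+\|^2$ are $\ell$-Lipschitz.

2. **Regularization** (Lasry and Lions, 1986). Let $h$ be bounded and $\Lambda$-Lipschitz on a Euclidean space, and let $\lambda>0$. There is a $\Lambda$-Lipschitz function $\tilde h$ with $|\tilde h-h|\le\Lambda^2\lambda/2$ whose gradient is $(C/\lambda)$-Lipschitz.

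3. **Spherical caps** (Ball, 1997). If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $y\ne0$, then $\Pr(|\langle u,y\rangle|\ge b)\le2\exp(-Db^2/(2\|y\|^2))$.

4. **Hoeffding's inequality.** A sum of $m$ independent variables in $[0,4]$ falls at least $\tau$ below its mean with probability at most $\exp(-\tau^2/(8m))$.

## B Lower Bounds

### B.1 Proof of Lemma 1

**Step 1: Construction.** If $\langle a,\mathbf e\rangle=1$, then $\|a_+\|\ge1$, so $\|Wa_+\|\ge1/2$. For such $a$, and any $a'$ with $a'_+\ne0$,

$$|S_w(a)-S_w(a')|\le\frac{2\|Wa_+-Wa'_+\|}{\|Wa_+\|}\le6\|a-a'\|. \tag{9}$$

Thus $h(p)=S_w(p+\mathbf e)$ is bounded and 6-Lipschitz on $\mathbf e^\perp$.

Put $\theta=\eta s$, and regularize $h$ with $\lambda=\theta/36$, so that $|\tilde h-h|\le\theta/2$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $\chi=\vartheta((\tilde h-s-\frac32\theta)/\theta)$. Then:

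- $\chi=1$ where $h\le s+\theta$, and $\chi=0$ where $h\ge s+3\theta$.
- $\|\nabla\chi\|\le C/\theta$, and $\nabla\chi$ is $(C/\theta^2)$-Lipschitz.

Let $K=C_1/\eta^2$, so that $b=s/K$. Define $\Psi$ and $\omega$ by $\Psi(0)=\omega(0)=0$ and

$$\Psi'(z)=\min\{1,K[|z|-b]_+\},\qquad \omega'(z)=[s-\Psi'(z)]_+.$$

Since $\omega'$ vanishes for $|z|\ge2b$, we have $|\omega|\le2s^2/K$. For $x=(p,y)$ and $z=\langle u,y\rangle$, set

$$t=1-\Psi(z)-\chi(p)\omega(z),\qquad g(x)=\frac{p+t\mathbf e}{1+\eta}.$$

To obtain $g^{w,u}$, multiply $1-t$ by a smooth cutoff that equals $1$ near the ball $\mathcal X$ of radius $R$ and vanishes for $\|x\|\ge2R$. This does not change $g$ near $\mathcal X$. Property 2 follows, because $\Psi=0$ for $|z|\le b$ and $\chi=0$ where $h\ge(1+3\eta)s$.

**Step 2: Smoothness and boundedness.** Let $\kappa=-\partial_zt=\Psi'+\chi[s-\Psi']_+$. If $C_1$ is a large enough absolute constant, then:

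(i) $0\le\kappa\le1$, $\kappa=1$ for $|z|\ge1$, and $t=1-\int_0^z\kappa$.

(ii) $\|\nabla_pt\|\le(C/\theta)(2s^2/K)\le\theta$.

(iii) If $\kappa<s$, then $\chi(p)<1$, $|z|<2b$ and $|t-1|\le2s^2/K\le\theta/6$.

The gradient $\nabla t=-(\omega\nabla\chi,\kappa u)$ has Lipschitz constant $O(K+s/\theta+s^2/(K\theta^2))=O(\eta^{-2})$. Also $\|g\|\le2R+1$ on $\mathcal X$.

For any $\mu\in\mathbb R^m$, put $c=\langle\mathbf e,\mu\rangle$ and $v=(\Pi\mu,-c\kappa u)$. By (ii),

$$\|(1+\eta)J^{\mathsf T}\mu-v\|\le\theta\|\mu\|,\qquad \|v\|^2=\|\Pi\mu\|^2+\kappa^2c^2. \tag{10}$$

Hence $\|J\|\le1$.

**Step 3: Regularity in the interior.** From now on, let $\mu=Wg_+(x)\ne0$, so $c>0$. We claim that $\|v\|\ge s\|\mu\|$. If $\kappa\ge s$, this follows from (10). Otherwise (iii) gives $h(p)>s+\theta$, and (9) gives

$$\frac{\|\Pi\mu\|}{\|\mu\|}=S_w(p+t\mathbf e)\ge h(p)-6|t-1|>s.$$

**Step 4: Regularity on the boundary.** We claim that $\langle v,x\rangle\ge-7\|v\|$.

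Suppose $|z|\ge1$. Then $\kappa=1$ and $\|v\|=\|\mu\|$. Since $\langle\mu,p+t\mathbf e\rangle\ge0$,

$$\langle v,x\rangle=\langle\mu,p\rangle-cz\ge-c(t+z)\ge-2\|v\|.$$

Here we used $t+z=1+\int_0^z(1-\kappa)\le2$.

Suppose $|z|<1$, so $0<t<2$. With $t$ held fixed, the map $p'\mapsto\Pi W[p'+t\mathbf e]_+$ is the gradient of a convex function on $\mathbf e^\perp$. It vanishes at

$$\bar p=t\Big(\frac{W^{-1}\mathbf e}{\langle\mathbf e,W^{-1}\mathbf e\rangle}-\mathbf e\Big),$$

and $\|\bar p\|\le t\|W^{-1}\mathbf e\|/\langle\mathbf e,W^{-1}\mathbf e\rangle\le6$. Monotonicity gives $\langle\Pi\mu,p-\bar p\rangle\ge0$. Therefore $\langle v,x\rangle\ge-6\|\Pi\mu\|-c\kappa\ge-7\|v\|$, which proves the claim.

On the boundary, the normal cone is the ray through $x$. Hence $\mathrm d_x(v)\ge(1-7/R)\|v\|=(1-\eta)\|v\|$ throughout $\mathcal X$. With (10) and Step 3,

$$\mathrm d_x(J^{\mathsf T}\mu)\ge\frac{(1-\eta)s-\eta s}{1+\eta}\|\mu\|\ge(1-3\eta)s\|\mu\|.\qquad\square$$

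*Remark 2.* At a feasible point $t\le0$, so $z\ge1$ and $\kappa=1$. Then (10) gives $\|J^{\mathsf T}\mu\|\ge\frac{1-\eta}{1+\eta}\|\mu\|\ge\frac45\|\mu\|$ for all $\mu$.

### B.2 Proof of Lemma 2

We may assume $a\ge0$. If $S_w(a)\le s$, then for some $c\ge0$,

$$\sum_i(ca_iw_i-1)^2\le s^2m. \tag{11}$$

**Part (a).** Put $\alpha_i=ca_iw_i$. Some index $j$ has $|\alpha_j-1|\le s$, so $\alpha_j\ge1/2$ and $a_j>0$. The triangle inequality gives $\|\alpha-\alpha_j\mathbf 1\|\le2s\sqrt m$. Dividing by $\alpha_j$,

$$\sum_{i\ne j}(q_iw_i-1)^2\le16s^2m,\qquad q_i=\frac{a_i}{a_jw_j}.$$

Fix $j$ and condition on $w_j$. By Markov's inequality, this event has probability at most

$$\exp(m)\prod_{i\ne j}\mathbb E\exp\Big(-\frac{(q_iw_i-1)^2}{16s^2}\Big).$$

If $q_i\le1/3$, then $q_iw_i\le1/2$, and the factor is at most $\exp(-1/(64s^2))\le8s$. If $q_i>1/3$, the Gaussian integral bounds it by $4s\sqrt\pi/(2\delta q_i)\le11s/\delta$. A union bound over $j$ gives

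$$m\exp(m)(11s/\delta)^{m-1}\le(163s/\delta)^{m-1}.$$

**Part (b).** We have $\mathbb Ew_i=\mathbb Ew_i^2=1-\delta^2$. For every real $q$,

$$\mathbb E(qw_i-1)^2=\delta^2+(1-\delta^2)(q-1)^2\ge\delta^2.$$

Replacing $ca_i$ by $q_i(c)=\min\{ca_i,2\}$ does not increase any term in (11), since $2w_i\ge1$.

The curve $c\mapsto q(c)\in[0,2]^m$ is continuous and coordinatewise nondecreasing. Choose one point on it for each multiple of $\Gamma m/12$ attained by $\sum_iq_i$. This gives at most $25/\Gamma$ points, and every $q(c)$ is within $\ell_1$-distance $\Gamma m/12$ of one of them.

On $[0,2]$, the function $q\mapsto(qw_i-1)^2$ is 6-Lipschitz with values in $[0,4]$. So (11) implies that some chosen point satisfies $\sum_i(q_iw_i-1)^2\le(\delta^2-\Gamma/2)m$. Hoeffding's inequality and a union bound finish the proof. $\square$

### B.3 Proofs of Theorems 1 and 2

**Theorem 1(a).** Let $a=g_+(x)\ne0$ and $\mu=Wa$. Since $|w_i-(1-\delta^2)|\le\delta w_i$, the distance from $\mu$ to the line through $a$ is at most $\delta\|\mu\|$. This is a form of the Kantorovich inequality. Let $ca$, with $c>0$, be the projection of $\mu$ onto that line. Then

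$$c\,\mathrm d_x(J^{\mathsf T}a)\ge\mathrm d_x(J^{\mathsf T}\mu)-U\|\mu-ca\|\ge(\sigma-\delta U)\|\mu\|\ge(\sigma-\delta U)c\|a\|.$$

**From hiding to queries.** Take $s=\sigma/(1-3\eta)$ in Lemma 1. Suppose $w$ is random and

$$\Pr\big(S_w(a)\le(1+3\eta)s\big)\le\rho<1\qquad\text{whenever }a_+\ne0.$$

Let $u$ be an independent uniform unit vector in dimension $D=\lceil8R^2b^{-2}\log(2/\rho)\rceil$. By the cap bound and Property 2, $g^{w,u}$ equals $g^0$ near any fixed point with probability at least $1-2\rho$.

Fix the algorithm's random seed, and run it for at most $T$ queries with answers from $g^0$. Its queries and output are at most $T+1$ points that do not depend on $(w,u)$. With probability at least $1-2(T+1)\rho$, the two maps agree near all these points. In that case the run on $g^{w,u}$ is identical, and its output satisfies

$$\|g_+\|\ge\langle g^0,\mathbf e\rangle=\frac1{1+\eta}>\frac12.$$

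Averaging over the seed shows that success probability $1/2$ on every instance requires $T+1\ge1/(4\rho)$.

**Theorem 1(b).** Choose $\eta\le1/9$ so that $s'=\sigma(1+3\eta)/(1-3\eta)<\delta$. Lemma 2(b) gives $\rho=(25/\Gamma)\exp(-\Gamma^2m/32)$, with $\Gamma=\delta^2-s'^2$. If $\rho\ge1$, the bound $T+1\ge1/(4\rho)$ is trivial. Otherwise $D=O(m)$. All constants depend only on $\sigma$ and $\delta$.

**Theorem 2.** We may assume $326\sigma<\delta$. Take $\eta=1/9$, so that $R=63$, $s=3\sigma/2$ and $(1+3\eta)s=2\sigma$. Lemma 2(a) gives $\rho=(326\sigma/\delta)^{m-1}$, and then $D=O(m\sigma^{-2}\log(1/\sigma))$. $\square$

## C Convergence Rate of GDRW

### C.1 Proof of Lemma 3

Condition (6) is unchanged when $w$ is replaced by $w^*=w/w_m$. Each $w_i^*$ lies in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$, so it has the form (4) for some real angle. Round these angles to multiples of $2\pi/k$ to obtain $j^*$. The cosine in (4) has coefficient at most $8\delta/3$, so

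$$|w_i(j^*)-w_i^*|\le9\delta/k\le\nu\,w_i(j^*),\qquad \nu=27\delta/k\le\sigma/(4U).$$

For $\mu=\operatorname{diag}(w(j^*))\,g_+(x)$, it follows that

$$\mathrm d_x(J^{\mathsf T}\mu)\ge\big(\sigma(1-\nu)-U\nu\big)\|\mu\|\ge\tfrac\sigma2\|\mu\|.$$

Also $\|\mu\|^2\ge\frac23\Phi_{j^*}(x)$. Applying these bounds at $x_{r+1}$, together with (8), gives

$$\Phi_{j^*}(x_r)-\Phi_{j^*}(x_{r+1})\ge\frac1{8\ell}\cdot\frac{\sigma^2}4\cdot\frac23\,\Phi_{j^*}(x_{r+1})=\gamma\,\Phi_{j^*}(x_{r+1}).$$

Thus there is no stall at $j^*$.

For a random neighbor $j'$ of $j$,

$$\mathbb E\cos\frac{2\pi j'_i}k=\Big(1-\frac{1-\cos(2\pi/k)}n\Big)\cos\frac{2\pi j_i}k.$$

Hence $\mathbb Ew_i(j')-w_i(j)\le\frac{8\delta}3\cdot\frac{2\pi^2}{k^2}\le\frac{160\delta}{k^2}w_i(j)$. Multiply by $\frac12[g_i(x)]_+^2$ and sum over $i$. $\square$

### C.2 Proof of Lemma 4

The first step is the standard variational proof of an error bound (Ioffe, 1979). The second is a quantitative use of the known relation between error bounds and local Polyak–Łojasiewicz inequalities (Andreani et al., 2025).

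**Step 1: Error bound.** Let $h=\|W^{1/2}g_+\|$. At an infeasible point, (6) gives $\mathrm d_x(\nabla h(x))\ge\sigma/\sqrt2$. Let $\bar x$ minimize $h(\cdot)+\frac\sigma2\|\cdot-x\|$ over $\mathcal X$. If $\bar x$ were infeasible, optimality would give $\mathrm d_{\bar x}(\nabla h(\bar x))\le\sigma/2$, a contradiction. So $\bar x$ is feasible, and

$$\|\bar x-x\|\le2h(x)/\sigma\le H\|g_+(x)\|.$$

**Step 2: Invariance.** Put $\phi=\frac12\|g_+\|^2$. Suppose $\|g_+(x)\|\le\zeta$, and evaluate all unmarked quantities at $x$. The choice of $\beta$ ensures $LH^2\zeta\le1$. Therefore

$$\langle\nabla\phi,\bar x-x\rangle\le\langle g_+,g(\bar x)-g(x)\rangle+\tfrac L2\|g_+\|\|\bar x-x\|^2\le-2\phi+LH^2\zeta\phi\le-\phi.$$

The step $h^+=x^+-x$ in (5) minimizes $\langle\nabla f+\beta\nabla\phi,h'\rangle+\beta\ell\|h'\|^2$ over $h'\in\mathcal X-x$. For any such $h'$, smoothness and Young's inequality give

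$$\begin{aligned}\beta(\phi(x^+)-\phi)&\le\big[\langle\nabla f+\beta\nabla\phi,h^+\rangle+\beta\ell\|h^+\|^2\big]-\langle\nabla f,h^+\rangle-\tfrac{\beta\ell}2\|h^+\|^2\\&\le\beta\langle\nabla\phi,h'\rangle+\tfrac32\beta\ell\|h'\|^2+\frac{M^2}{\beta\ell}.\end{aligned}$$

Take $h'=(\bar x-x)/(6\ell H^2)$, which is admissible because $\ell H^2\ge1$. Using $\|\bar x-x\|^2\le2H^2\phi$,

$$\phi(x^+)\le\Big(1-\frac1{12\ell H^2}\Big)\phi+\frac{M^2}{\beta^2\ell}\le\frac{\zeta^2}2.$$

The last inequality uses $\phi\le\zeta^2/2$ and $\zeta=5HM/\beta$. $\square$

### C.3 Proofs of Theorem 3 and Corollary 1

**Phase I.** The successive indices chosen at stalls form a simple random walk, which makes no further move once it reaches $j^*$. So the expected number of stalls is at most $t_{\rm hit}$. If $\delta=0$, all the $\Phi_j$ coincide and there are no stalls.

Define $V_r=\log(\Phi_{j_r}(x_r)+\zeta^2/6)$. Its values lie in an interval of length $A=\log(1+9G^2/\zeta^2)$.

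While Phase I is running, $\Phi_{j_r}(x_r)\ge\zeta^2/6$. Since $\gamma\le1$, each non-stalling iteration decreases $V_r$ by at least $\gamma/4$. At a stall, the gradient step does not increase $\Phi_{j_r}$. By Lemma 3 and Jensen's inequality, the conditional expected increase of $V_r$ is then at most $160\delta/k^2$.

Let $I$ count the non-stalling iterations. Summing up to a finite time and applying monotone convergence gives

$$\frac\gamma4\,\mathbb EI\le A+\frac{160\delta}{k^2}\,t_{\rm hit}.$$

Since $k\ge108\delta U/\sigma$, we have $640\delta/(\gamma k^2)\le3\ell/(\delta U^2)$. Adding the stalls proves (7).

**Hitting time.** The orders are classical (Levin and Peres, 2017), and we derive the constants. For $\xi\in\mathbb Z_k^n$, let $\lambda_\xi=\frac1n\sum_i\cos(2\pi\xi_i/k)$. The function

$$j\mapsto\sum_{\xi\ne0}\frac{1-\cos(2\pi\langle\xi,j-j^*\rangle/k)}{1-\lambda_\xi}$$

vanishes at $j^*$, and at every other point it exceeds its average over the neighbors by one. It is therefore the expected hitting time of $j^*$.

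With representatives $|\xi_i|\le k/2$, we have $1-\lambda_\xi\ge8\|\xi\|_\infty^2/(nk^2)$. At most $2n(2r+1)^{n-1}$ vectors have $\|\xi\|_\infty=r$. Thus

$$t_{\rm hit}\le\frac{n^2k^2}2\sum_{1\le r\le k/2}\frac{(2r+1)^{n-1}}{r^2}.$$

The summand is $r^{-2}$ for $n=1$, at most $3/r$ for $n=2$, and at most $9(k+1)^{n-3}$ for $n\ge3$. This gives the three stated bounds.

**Phase II.** The gradient of $F=f+\beta\phi$ is $2\beta\ell$-Lipschitz. At the start of the phase, $F-\min F\le\Delta+\beta\zeta^2/2\le\Delta+\epsilon$. By (8), each iteration that does not stop decreases $F$ by at least $\epsilon^2/(16\beta\ell)$. This proves the iteration bound.

At the output $x$, (8) gives $\mathrm d_x(\nabla f+J^{\mathsf T}\lambda)\le\epsilon$ for $\lambda=\beta g_+(x)$. Lemma 4 gives $\|g_+(x)\|\le\zeta\le\epsilon$ and $\sum_i|\lambda_ig_i(x)|\le\beta\zeta^2\le\epsilon$.

**Corollary 1.** With $m$, $\delta$ and the bounds in Assumptions 1–2 fixed, $k=O(1/\sigma)$ and $\beta=O(\sigma^{-3}+\sigma^{-2}\epsilon^{-1})$ for $\epsilon\le1$. The expected total number of iterations is therefore

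$$O\big(\sigma^{-(m-1)}+\sigma^{-3}\epsilon^{-2}+\sigma^{-2}\epsilon^{-3}\big).$$

For fixed $\epsilon$ and $m\ge4$, the first term determines the order. Stopping at twice the expectation bound gives success probability at least $1/2$. Theorem 2 gives the matching lower bound. $\square$

## D Quadratic Constraints

### D.1 Verification of Example (3)

Take $w=(1-\delta,1+\delta)$, $\mu=Wg_+$ and $\Sigma=\mu_1+\mu_2\ge\|\mu\|$. Then

$$v=J^{\mathsf T}\mu=\big(-4x_2\Sigma+\tfrac\delta4(\mu_1-\mu_2),\ -(4x_1-2)\Sigma\big).$$

If $x_2\ge1/4$, then $v_1\le-\Sigma/2$. If $x_2<1/4$, then $1-x_2(4x_1-2)\in[1/2,3/2]$, so $\mu_1-\mu_2\le-\delta/2$ and $\Sigma\le4$. In both cases $v_1\le-\delta^2\Sigma/32$, which proves (6) with $\sigma=\delta^2/32$ when $x_1<1$. If $x_1=1$ and $x_2<1$, then $v_2=-2\Sigma$ suffices. The remaining point $(1,1)$ is feasible.

At the origin $g=(1,1)$, so the two multipliers of GDPA stay equal and nonnegative. Its primal gradient is a nonnegative multiple of $(0,1)$, and the projection returns the origin.

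### D.2 Proof of Theorem 4

Valiant and Vazirani (1986) show that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$. We reduce that task to ours.

**Step 1: A quadratic encoding.** Write the formula using AND gates and negations, with variables $\xi_1,\dots,\xi_N$ for the inputs and the gate outputs. For a gate $r=r_1\wedge r_2$ with literal inputs, use the penalty $r_1r_2-2r_1r-2r_2r+3r$ (Rosenberg, 1975). Sum these penalties, add one minus the output literal, and replace each $\xi_i^2$ by $\xi_i$.

The result is a multilinear quadratic $q$ with integer coefficients. It is nonnegative on $\{0,1\}^N$ and has a unique zero $\xi^*$ there. Let $Q\ge1$ be the sum of the absolute values of its coefficients, and put $s_i=1-2\xi_i^*$.

For $\xi\in[0,1]^N$, the value $q(\xi)$ is the expectation of $q$ under independent rounding. Hence $\|\xi-\xi^*\|_\infty\le q(\xi)\le Q$. Also $|\partial_iq|\le Q$, $s_i\partial_iq(\xi^*)\ge1$, and $\partial_iq$ is $Q$-Lipschitz in the maximum norm. Therefore

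$$q(\xi)\le\frac1{2Q}\quad\Longrightarrow\quad s_i\partial_iq(\xi)\ge\frac12\ \text{ for all }i. \tag{12}$$

**Step 2: The constraints.** Put $K=8Q$, $B=4NK$ and $\sigma=\delta^2/(400NQ)$. On the box of points $(\xi,a,z)\in[0,1]^N\times[0,Q]\times[0,1]$, define

$$t=1+2\sigma a+z(Ka-2),\qquad g_0=B(q(\xi)-a),\qquad g_i^\pm=t\pm\tfrac\delta4\xi_i.$$

These $2N+1$ quadratics are computable without knowing $\xi^*$. The values $U$, $L$, $G$ and $1/\sigma$ are polynomially bounded.

At a $\frac12$-feasible point, $t\le1/2$, so $Ka<2$. Then $q(\xi)\le a+1/(2B)<1/2$, and rounding $\xi$ recovers $\xi^*$. It remains to prove (6).

**Step 3: Regularity.** Use the weights $w_0=1$ and $w_i^\pm=1\pm\delta s_i$. Let $\mu=Wg_+$ and $\Sigma=\sum_i(\mu_i^++\mu_i^-)$. The components of $v=J^{\mathsf T}\mu$ are

$$v_{\xi_i}=B\mu_0\partial_iq+\tfrac\delta4(\mu_i^+-\mu_i^-),\qquad v_a=(2\sigma+Kz)\Sigma-B\mu_0,\qquad v_z=(Ka-2)\Sigma.$$

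Suppose for a contradiction that $\mathrm d_x(v)<\sigma\|\mu\|\le\sigma(\mu_0+\Sigma)$. Either $a=Q$, in which case $\mu_0=0$, or the box rule gives $v_a>-\sigma(\mu_0+\Sigma)$. In both cases

$$B\mu_0\le(2\sigma+Kz)\Sigma+\sigma(\mu_0+\Sigma).$$

This implies $\mu_0\le\Sigma$. Consequently

$$\Sigma>0,\qquad B\mu_0\le(Kz+4\sigma)\Sigma,\qquad \mathrm d_x(v)<2\sigma\Sigma. \tag{13}$$

We record three further facts.

- We have $a\le q(\xi)$. This is clear if $\mu_0>0$. If $\mu_0=0$, then $v_a\ge2\sigma\Sigma$, so $a=0$.
- If $s_iv_{\xi_i}\ge2\sigma\Sigma$ for every $i$, then the box rule gives $\xi=\xi^*$.
- If $t\le3$, then $\Sigma\le8N$. If also $t\ge1/2$, then $\mu_i^+-\mu_i^-=2\delta s_it+\delta\xi_i/2$, so

$$\tfrac\delta4s_i(\mu_i^+-\mu_i^-)\ge\delta^2/8\ge6Q\sigma\Sigma. \tag{14}$$

*Case 1: $Ka>3$.* Here $v_z>\Sigma$, so $z=0$ and $1\le t\le2$. By (13) and (14), $s_iv_{\xi_i}\ge(6-4)Q\sigma\Sigma\ge2\sigma\Sigma$ for every $i$. Thus $\xi=\xi^*$ and $a\le q(\xi^*)=0$, a contradiction.

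*Case 2: $Ka\le3$.* Here $t\le3$. By (13),

$$q(\xi)\le a+\frac{\mu_0}B\le\frac3K+\frac{8N(K+1)}{B^2}\le\frac4K=\frac1{2Q}.$$

So (12) gives

$$s_iv_{\xi_i}\ge\tfrac12B\mu_0+\tfrac\delta4s_i(\mu_i^+-\mu_i^-). \tag{15}$$

If $t\ge1/2$, then (14) shows that the right side is at least $2\sigma\Sigma$.

If $t<1/2$, then $Ka<3/2$, so $v_z<-\Sigma/2$ and $z=1$. Now $t=(K+2\sigma)a-1$, and $\Sigma>0$ forces $a>0$. The box rule gives $v_a<2\sigma\Sigma$, that is, $B\mu_0>K\Sigma$. The right side of (15) is then at least $(K/2-\delta/4)\Sigma\ge2\sigma\Sigma$.

Either way, $\xi=\xi^*$, and hence $a=0$. Then $v_z=-2\Sigma$, so $z=1$ and $t=-1$. All the $g_i^\pm$ are negative, which contradicts $\Sigma>0$. This proves (6) and the theorem. $\square$
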